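# The Oracle Complexity of Small Interpolation Tables for Multiparametric Convex Programs with Many Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a jointly convex program with $m$ parameters ranging over a polytope, and suppose that interpolating some unknown set of $k$ solved instances approximates the value function within $\epsilon$ everywhere. Given samples from any parameter distribution supported away from the boundary, we compute a table of $O(km)$ solved instances, up to logarithmic factors. Its interpolation is feasible everywhere, and is within $O(\log m+\log\log k)\,\epsilon$ of optimal outside a set of probability $\delta$. The number of solver calls is polynomial in $m$, $k$, $1/\delta$ and the logarithm of a condition number. We prove that the logarithmic loss in tolerance is unavoidable when the solver is a black box. More precisely, for $k=(m+1)^6$ and $2\le r\le m^{1/4}$, the best loss factor attainable with $m^{\Theta(r)}$ calls and table entries is $\Theta(\log m/\log r)$. A guarantee for all parameters can require exponentially many calls or entries even when $k=O(m)$.

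**Keywords:** multiparametric programming, convex programming, oracle complexity, polytope approximation

## 1. Introduction

Multiparametric programming solves a family of optimization problems in advance, so that little work remains once the parameters become known. Its best known application is explicit model predictive control, where the parameters are the state of a plant [4]. Its main limitation is that storage and off-line effort grow rapidly with the number $m$ of parameters.

For jointly convex problems, Bemporad and Filippi [3] observed that interpolated optimizers are feasible, and that the interpolation error on a simplex is bounded by one convex program. They split simplices until this bound meets a tolerance $\epsilon$. Treating the solver as an oracle, they showed that the effort is polynomial in the size of the output. This does not relate the effort to the size that the problem actually requires. We ask whether, if a few solved instances suffice, a comparably small set can be found with effort polynomial in $m$.

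Much is known in fixed dimension. The worst-case complexity of approximating polytopes has been determined [2], small approximate convex Pareto sets can be computed [9], and adaptive methods exist for control problems [12] and for parameters in the cost [13]. These works do not give bounds polynomial in $m$.

In arbitrary dimension, the reweighting method of Clarkson [8] selects a nearly minimal set of vertices from an explicit list of candidates. Blum, Har-Peled and Raichel [6] give further algorithms for explicit lists. One of them is dimension-free and turns a Euclidean error $\epsilon$ into $O(\epsilon^{1/3})$. In a parametric program, however, the candidates form a continuum that is accessible only by optimization. For polytopes with $k$ vertices given by an approximate optimization oracle, Bhattacharyya, Kannan and Kumar [5] obtain relative Hausdorff error $\gamma$ with $(mk)^{\mathrm{poly}(1/\gamma)}$ calls, provided the oracle error is $O_\gamma(m^{-1/2})$. Their guarantee is uniform, but polynomial only for fixed accuracy.

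In this paper we answer the question for a black-box solver. Let $k$ bound the number of solved instances needed for tolerance $\epsilon$ on the whole parameter polytope.

- For any parameter distribution supported away from the boundary, polynomially many calls produce a table of $O(km)$ instances, up to logarithmic factors. Its error is $O(\log m+\log\log k)\,\epsilon$ on all but a prescribed fraction of the parameters (Theorem 4.1).
- No algorithm using polynomially many calls and entries can reduce the loss factor to $o(\log m)$. For $k=(m+1)^6$ and $2\le r\le m^{1/4}$, a budget of $m^{\Theta(r)}$ gives a factor of exactly the order $\log m/\log r$ (Theorem 5.1 and Corollary 5.1).
- The exceptional set cannot be removed, and the table cannot in general be replaced by a short list of convex regions (Proposition 5.1).

To our knowledge, neither the upper bound nor the logarithmic barrier was known. The results are relative to $k$: they do not make a problem easy when all its accurate tables are large.

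The algorithm rests on three ideas: (i) one solver call tests whether a list of slopes has a common near-optimizer, in an average sense; (ii) among any $k+1$ such lists of equal length, two can be merged at an additional error $\epsilon$, so the error grows only with the logarithm of the length; (iii) a separate cutting-plane process for each parameter vector supplies the slopes.

Repeated pairing is familiar from sieve algorithms [1, 7]. The logarithmic accumulation of midpoint errors is familiar from the theory of approximately convex functions [10, 11]. Running one iterative process per target point, and advancing many of them at once, follows [6, Section 3.2].

## 2. Multiparametric convex programming

We consider

$$
(CP_\theta)\qquad V(\theta)=\min_x\{f(x,\theta):(x,\theta)\in F\},
$$

where $F\subseteq\mathbb R^n\times\mathbb R^m$ is convex and $f$ is jointly convex. The parameters range over a full-dimensional polytope $\Theta$, given by its vertices. We assume that the minimum is attained for each $\theta\in\Theta$, and that the convex function $V$ is continuous on $\Theta$. Let $\Delta=\max_\Theta V-\min_\Theta V$.

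We count real arithmetic operations and exact solver calls. Two kinds of call are used:

(a) solve $(CP_\theta)$ for a given $\theta$;

(b) for a given *slope* $s\in\mathbb R^m$, solve

$$
W(s)=\min_{x,u}\{f(x,u)-s'u:(x,u)\in F,\ u\in\Theta\}=\min_{u\in\Theta}\{V(u)-s'u\}.\tag{1}
$$

Problem (1) has the form of the error-bound program in [3, Proposition 3.5]. It returns a point $u$ together with an optimizer of $(CP_u)$.

**Definition 2.1.** A *table* is a finite set $T\subset\Theta$ containing the vertices of $\Theta$, with an optimizer $x^u$ and the value $V(u)$ stored for each *entry* $u\in T$. Its *envelope* is

$$
\bar V_T(\theta)=\min\Big\{\sum_{u\in T}\mu_uV(u):\ \sum_{u\in T}\mu_uu=\theta,\ \sum_{u\in T}\mu_u=1,\ \mu\ge0\Big\}.\tag{2}
$$

Its *interpolated solution* is $\hat x_T(\theta)=\sum_u\mu_ux^u$, where $\mu$ is optimal in (2).

By joint convexity, as in [3, Proposition 3.1], $\hat x_T(\theta)$ is feasible for every $\theta\in\Theta$, and

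$$
V(\theta)\le f(\hat x_T(\theta),\theta)\le\bar V_T(\theta).
$$

The linear program (2) has $m+1$ equality constraints, whatever the size of $(CP_\theta)$. It takes the place of point location in a partition. Evaluation of this kind is used in control, for example in [15].

**Definition 2.2.** The *table complexity* $\kappa(\epsilon)$ is the least size of a table satisfying $\bar V_T\le V+\epsilon$ on $\Theta$.

The vertices of any simplicial partition accepted by the error test of [3] form such a table. Hence $\kappa(\epsilon)$ is at most the number of vertices of the best such partition.

**Lemma 2.1.** *If $\bar V_T\le V+\epsilon$ on $\Theta$, then for every slope $s$ some $u\in T$ satisfies $V(u)-s'u\le W(s)+\epsilon$.*

**Proof:** Let $\theta$ attain the minimum in (1), and let $\mu$ be optimal in (2). The $\mu$-average of $V(u)-s'u$ equals $\bar V_T(\theta)-s'\theta\le W(s)+\epsilon$. □

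## 3. Error bounds for lists of slopes

This section uses only the following structure. On a convex set $\Sigma\subseteq\mathbb R^m$, the function $W$ is the pointwise minimum of affine functions $\varphi_u$. A call at $s$ returns $W(s)$ and a minimizing index $u(s)$. The *regret* of $u$ at $s$ is

$$
\rho(s,u)=\varphi_u(s)-W(s)\ge0.
$$

We assume:

**(A)** There is an unknown set of at most $k$ indices that contains, for every $s\in\Sigma$, an index of regret at most $\epsilon$.

By Lemma 2.1, (A) holds for $\varphi_u(s)=V(u)-s'u$, $\Sigma=\mathbb R^m$ and $k\ge\kappa(\epsilon)$.

### 3.1. Merging lists

For a list $A$ of slopes with mean $s_A$, define

$$
J(A)=W(s_A)-\frac1{|A|}\sum_{s\in A}W(s).
$$

Since each $\varphi_u$ is affine,

$$
\frac1{|A|}\sum_{s\in A}\rho(s,u)=J(A)+\rho(s_A,u).\tag{3}
$$

Thus $J(A)$ is the least average regret of a single index on $A$, and $u(s_A)$ attains it. Fix an integer $r\ge2$.

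**Lemma 3.1.** *Among any $(r-1)k+1$ lists of equal length with $J\le t$, there are $r$ whose concatenation has $J\le t+\epsilon$.*

**Proof:** By (A) and the pigeonhole principle, one index $u$ has regret at most $\epsilon$ at the means of $r$ of the lists. By (3), its average regret is at most $t+\epsilon$ on each of them, and hence on their concatenation. □

**Algorithm 3.1.** The input is a sequence of $N=2kr^h$ slopes, where $h\ge1$ is an integer.

1. Regard each slope as a list of level $0$.
2. For $\ell=1,\dots,h$:
   - While at least $(r-1)k+1$ lists of level $\ell-1$ remain, take that many of them and find, by enumeration, $r$ whose concatenation has $J\le\ell\epsilon$. Replace those $r$ lists by their concatenation, which has level $\ell$.
   - Discard the remaining lists of level $\ell-1$.
3. Return $u(s_A)$ for each list $A$ of level $h$.

**Lemma 3.2.** *Algorithm 3.1 makes $O(N(3k)^r)$ calls and returns at most $2k$ indices. For at least $N/4$ of the input slopes, some returned index has regret at most $2h\epsilon$.*

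**Proof:** Singletons have $J=0$, so every search succeeds by Lemma 3.1. There are at most $N$ merges, and each needs at most $\binom{rk}{r}\le(3k)^r$ calls.

Lists of level $h$ have length $r^h$, so there are at most $2k$ of them. The number of discarded slopes is at most

$$
\sum_{\ell=0}^{h-1}(r-1)k\,r^\ell<kr^h=N/2.
$$

On each final list the returned index has average regret at most $h\epsilon$. Its regret is therefore at most $2h\epsilon$ on at least half of that list. □

### 3.2. Error estimates for a distribution of slopes

From now on we set

$$
h=\big\lceil\log_r\big(C_0\,m\ln(2km)\big)\big\rceil,\qquad N=2kr^h,\qquad t=2h\epsilon,\tag{4}
$$

where $C_0$ is a sufficiently large absolute constant.

**Proposition 3.1.** *Suppose that the input slopes are independent with common distribution $\nu$. With probability at least $3/4$, the set of slopes at which some returned index has regret at most $t$ has $\nu$-measure at least $1/8$.*

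**Proof:** We use the inequality of Vapnik and Chervonenkis [17]. Suppose that a class of sets has at most $G$ traces on any $2N$ points, and that $N\ge2/\gamma^2$. Then, except with probability $4G\exp(-\gamma^2N/8)$, every set in the class has empirical frequency within $\gamma$ of its probability.

The condition $\varphi_u(s)-W(s)\le t$ says that $(s,W(s))$ belongs to a halfspace of $\mathbb R^{m+1}$. Halfspaces have at most $(2N+1)^{m+2}$ traces on $2N$ points. Unions of at most $2k$ halfspaces therefore have at most $(2N+1)^{2k(m+2)}$ traces.

Take $\gamma=1/8$ and write $q=r^h$. The failure probability is at most

$$
4\exp\Big(-2k\Big[\frac q{512}-(m+2)\ln(4kq+1)\Big]\Big).
$$

Since $q\ge C_0m\ln(2km)$, this is at most $1/4$ for large $C_0$. By Lemma 3.2, the set in the statement has empirical frequency at least $1/4$, and the result follows. □

## 4. An approximate multiparametric solver

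We return to $(CP_\theta)$. Let $\mathcal D$ be a distribution on the points of $\Theta$ at distance at least $\sigma>0$ from the boundary, and assume that independent samples of $\mathcal D$ are available. Put

$$
\Lambda=\ln\Big(2+\frac{m\,\Delta\operatorname{diam}\Theta}{\sigma\epsilon}\Big).
$$

The value of $\Delta$ is obtained from the vertices of $\Theta$ and one call at $s=0$.

### 4.1. Testing a parameter vector

We use Vaidya's cutting-plane method [16] in the following form. Given radii $R_1\ge R_0>0$, a deterministic procedure proposes points $s_1,s_2,\dots\in\mathbb R^m$, and receives a vector $a_j\ne0$ after each proposal. It stops after at most $M=O(m\ln(2mR_1/R_0))$ proposals and polynomially many operations. At that time the set

$$
\{s:\|s\|\le R_1,\ a_j'(s-s_j)\le0\text{ for all }j\}\tag{5}
$$

contains no ball of radius $R_0$. We take $R_0=\epsilon/\operatorname{diam}\Theta$ and $R_1=\Delta/\sigma+R_0$, so that $M=O(m\Lambda)$.

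Say that an entry $u$ *refutes* the slope $s$ at $\theta$ if

$$
V(u)-s'(u-\theta)\le V(\theta)+t.
$$

Since $W(s)\le V(\theta)-s'\theta$, an entry with $\rho(s,u)\le t$ refutes $s$ at every $\theta$.

To *test* $\theta$ against an ordered table $T$, compute $V(\theta)$ and start the cutting-plane procedure. At each proposal $s_j$, look for the first entry $u$ that refutes it.

- If there is none, stop. We call $\theta$ *open* and set $s_T(\theta)=s_j$.
- If $u=\theta$, stop. We call $\theta$ *closed*.
- Otherwise answer $a_j=u-\theta$.

We also call $\theta$ closed if the procedure finishes.

**Lemma 4.1.** *Let $\theta$ be at distance at least $\sigma$ from the boundary. If $\theta$ is closed, then $\bar V_T(\theta)\le V(\theta)+t+\epsilon$.*

**Proof:** Suppose that the inequality fails. Then $\theta\notin T$, so the procedure finished.

The convex function $\bar V_T$ takes values in an interval of length $\Delta$. It therefore has a subgradient $s^*$ at $\theta$ with $\|s^*\|\le\Delta/\sigma$. For $u\in T$ and $\|s-s^*\|\le R_0$,

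$$
V(u)-s'(u-\theta)\ \ge\ \bar V_T(u)-(s^*)'(u-\theta)-\epsilon\ \ge\ \bar V_T(\theta)-\epsilon\ >\ V(\theta)+t.
$$

If $u$ refutes $s_j$, subtraction gives $(u-\theta)'(s-s_j)<0$. Thus the ball of radius $R_0$ about $s^*$ lies in (5), a contradiction. □

Appending entries to $T$ does not change any answer already given in a test, because the first refuting entry is always used. Closed points therefore stay closed. If a new entry has regret at most $t$ at $s_T(\theta)$, the test of the open point $\theta$ *advances* by at least one proposal. A point can advance at most $M$ times.

### 4.2. The general solver

Let $Q=16M\lceil\log_2(1/\delta)\rceil$.

**Algorithm 4.1.**

1. Initialize $T$ with the vertices of $\Theta$.
2. Repeat $4Q$ times:
   - Draw $\lceil2N/\delta\rceil$ samples from $\mathcal D$ and test them against $T$.
   - If at least $N$ are open, apply Algorithm 3.1 to the slopes $s_T(\theta)$ of the first $N$ open samples. Append the returned points and their optimizers to $T$.
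3. Return $T$.

### 4.3. Complexity analysis

**Theorem 4.1.** *Under the assumptions of Section 2, let $\epsilon>0$, $0<\delta\le1/2$, $k\ge\kappa(\epsilon)$ and $r\ge2$, and let $\mathcal D$ be as above. Algorithm 4.1 returns a table of size*

$$
|T|=O\big(km\Lambda\ln(1/\delta)\big).
$$

*It uses $(3k)^r\,\mathrm{poly}(r,k,m,\Lambda,1/\delta)$ samples, calls and operations. The solution $\hat x_T$ is feasible on all of $\Theta$. With probability at least $1-\delta$,*

$$
\mathcal D\big\{\theta:\bar V_T(\theta)-V(\theta)>(2h+1)\epsilon\big\}\le\delta,
$$

*where $h$ is given by (4). For $r=2$ the effort is polynomial, and $2h+1=O(\log(2m)+\log\log(2k))$.*

**Proof:** The polytope $\Theta$ has at most $\kappa(\epsilon)\le k$ vertices, and each round adds at most $2k$ entries. This gives the size bound. The bound on the effort follows from Lemma 3.2, and feasibility holds for every table.

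Let $a$ be the $\mathcal D$-measure of the open points at the start of a round. It never increases. Call the round *good* if $a\le\delta$, or if a set of points of measure at least $a/8$ advances.

Suppose that $a>\delta$. By the Chernoff bound, fewer than $N$ samples are open with probability at most $\exp(-N/4)\le1/4$. Given that at least $N$ are open, the first $N$ are independent samples of $\mathcal D$ conditioned on being open. Proposition 3.1 applies to their slopes. Hence, whatever happened earlier, each round is good with probability at least $(3/4)^2>1/2$.

If the open measure is $a_0$ at some time, the measures of the sets that advance in all later rounds sum to at most $Ma_0$. While $a>\max\{a_0/2,\delta\}$, each good round contributes more than $a_0/16$ to this sum. Thus $16M$ good rounds bring $a$ down to at most $\max\{a_0/2,\delta\}$, and $Q$ good rounds give $a\le\delta$.

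By Hoeffding's inequality, fewer than $Q$ of the $4Q$ rounds are good with probability at most $\exp(-Q/2)\le\delta$. Lemma 4.1 completes the proof. □

**Remark 4.1.** A bound $k$ need not be known. Start with $k$ equal to the number of vertices of $\Theta$, and restart with $2k$ whenever Algorithm 3.1 fails to find a merge. Such a failure proves that $k<\kappa(\epsilon)$, so the last run has $k<2\kappa(\epsilon)$. The accuracy analysis uses (A) only to guarantee merges. Using $\delta/(2j^2)$ in the $j$th run therefore preserves the probability bound.

## 5. Lower bounds

We now show that the loss in Theorem 4.1 is a property of the problem. As in [14], the algorithm learns about the instance only through the solver. It may be randomized and may perform unlimited computation.

### 5.1. The oracle model

Put $d=m+1$, and identify $\Theta$ with the simplex $\{\theta\in\mathbb R^d:\theta\ge0,\ \sum_i\theta_i=1\}$. Our instances have one decision variable, objective $f(x,\theta)=x$, and a polytope $F\subset\mathbb R\times\Theta$ as feasible set. For them, $\bar V_T-V$ is exactly the suboptimality of $\hat x_T$.

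We allow calls more general than (a) and (b). The algorithm may submit any lower semicontinuous convex function $\chi(x,\theta)$, possibly taking the value $+\infty$, and receive a minimizer over $F$. It may also request the value and a subgradient of $V$ at a point. When several answers are valid, the solver may choose any of them.

An algorithm has *budget* $K$ if its number of calls plus its number of table entries never exceeds $K$. In the proofs we append a call of type (a) for each entry. There are then at most $K$ calls, and they determine all stored values.

Every affine function of $(x,\theta)$ can be written uniquely as $\psi=\gamma x+c'\theta$, with $c\in\mathbb R^d$.

**Lemma 5.1.** *Fix a polytope $F_0$ that projects onto $\Theta$. For each call there are an answer valid for $F_0$ and a nonzero affine function $\psi$, nonnegative on $F_0$, with the following property. If $P\subset\mathbb R\times\Theta$ is finite and $\psi>0$ on $P$, then the answer is also valid for $\operatorname{conv}(F_0\cup P)$.*

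**Proof:** Let $p$ minimize $\chi$ on $F_0$. The convex set $C=\{\chi<\chi(p)\}$ is disjoint from $F_0$. If $C$ is empty, take $\psi=1$. Otherwise, separation gives a nonzero $\psi$ that is nonnegative on $F_0$ and nonpositive on $C$. Every point of $\operatorname{conv}(F_0\cup P)$ outside $F_0$ has $\psi>0$, so it is not in $C$.

For a subgradient $s$ of the value function $V_0$ of $F_0$ at $\theta_0$, take $\psi=x-V_0(\theta_0)-s'(\theta-\theta_0)$. □

Our solver returns the answer for $F_0$ whenever it is valid.

### 5.2. A family of packing problems

Write $\mathbf 1$ for the vector of ones, $\mathbf 1_I$ for the indicator of $I\subseteq\{1,\dots,d\}$, and $|v|$ for the sum of the coordinates of a vector $v$.

Given a finite family $\mathcal G$ of vectors $v\ge\mathbf 1$, let $F(\mathcal G)$ be the convex hull of $\{0\}\times\Theta$ and the points

$$
p_v=\big(-d/|v|,\ v/|v|\big),\qquad v\in\mathcal G.
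$$

Writing the weight of $p_v$ in a convex combination as $\lambda_v|v|$ shows that the value function is

$$
V_{\mathcal G}(\theta)=-d\,\max\Big\{\sum_v\lambda_v:\ \sum_v\lambda_vv\le\theta,\ \lambda\ge0\Big\}\in[-1,0].\tag{6}
$$

Let $m$ be large and $2\le r\le m^{1/4}$. Define

$$
b=8r+56,\qquad w_\ell=b^{\ell-1}\lceil\sqrt d\,\rceil\quad(\ell\ge1).
$$

Let $H$ be the largest integer with $w_H\le d/32$, and put

$$
\eta=4^{-H}/H,\qquad\epsilon=3\eta.
$$

We have $b^H>\sqrt d/64\ge d^{1/4}$, $b\le r^7$ and $4^H\le4w_H\le d$. Consequently

$$
H\ge\frac{\ln d}{28\ln r},\qquad\epsilon\ge d^{-2}.\tag{7}
$$

The *visible* vectors are $y^H=(1+2H\eta)\mathbf 1$ and all the vectors

$$
y^{\ell,I}=(1+2\ell\eta)\mathbf 1+\tfrac12\,4^{-\ell}\,\mathbf 1_{I^c},\qquad0\le\ell\le H-1,\quad|I|=w_{\ell+1}.
$$

For each level $1\le\ell\le H-1$ we also draw $d^5$ independent *hidden* vectors

$$
z=\big(1+(2\ell+1)\eta\big)\mathbf 1+4^{-\ell}\beta_\ell^{-1}\,\mathbf 1_Z,\qquad\beta_\ell=\frac{\ln d}{w_\ell},
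$$

where $Z$ contains each coordinate independently with probability $\beta_\ell$. For large $d$, $1/d\le\beta_\ell\le1/2$.

Let $F_0,V_0$ correspond to the visible vectors, and let $F,V$ correspond to the visible and hidden vectors together. Let $\mathcal D$ be the distribution of

$$
\theta_I=y^{0,I}/|y^{0,I}|,
$$

where $I$ is uniform among the sets of size $w_1$. Every coordinate of $\theta_I$ exceeds $1/(2d)$, so we may take $\sigma=1/(2d)$.

We show that the hidden vectors give a small accurate table, that calls do not detect them, and that no small table is accurate without them.

**Lemma 5.2.** *With probability $1-o(1)$ as $d\to\infty$, uniformly in $r$, the problem $F$ has $\kappa(\epsilon)\le d^6$.*

**Proof:** Fix $1\le\ell\le H-1$ and a set $I$ of size $w_\ell$. A set $Z$ of level $\ell$ misses $I$ with probability

$$
\pi=(1-\beta_\ell)^{w_\ell}\ge d^{-2}.
$$

The number of such sets has mean $d^5\pi$. For $i\notin I$, the number of them that contain $i$ has mean $d^5\pi\beta_\ell\ge d^2$.

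By the Chernoff bounds, the first count is at least $2/3$ of its mean and the second is at most $4/3$ of its mean, each except with probability $\exp(-d^2/27)$. There are at most $H2^d(d+1)$ such events, so all the estimates hold with probability $1-o(1)$.

In that case, the average of the hidden vectors of level $\ell$ whose sets miss $I$ is at most

$$
\big(1+(2\ell+1)\eta\big)\mathbf 1+2\cdot4^{-\ell}\mathbf 1_{I^c}=y^{\ell-1,I}+3\eta\mathbf 1\le(1+\epsilon)\,y^{\ell-1,I}.
$$

Also $y^H\le(1+\epsilon)y^{H-1,I}$ for every $I$ of size $w_H$.

Let $\mathcal G'$ consist of $y^H$ and the hidden vectors. For every visible or hidden vector $v$, some convex combination of $\mathcal G'$ is thus at most $(1+\epsilon)v$. Substituting these combinations in (6), and dividing the weights by $1+\epsilon$, gives

$$
V_{\mathcal G'}\le V/(1+\epsilon)\le V+\epsilon.
$$

Let $T$ consist of the vertices of $\Theta$ and the points $v/|v|$, $v\in\mathcal G'$. Since $V(v/|v|)\le-d/|v|$, we have $\bar V_T\le V_{\mathcal G'}$. Finally, $|T|\le d+1+(H-1)d^5\le d^6$. □

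**Lemma 5.3.** *Fix a nonzero affine function $\psi$ that is nonnegative on $F_0$. With probability at least $1-d^{-r-1}$, every hidden vector $z$ satisfies $\psi(p_z)>0$.*

**Proof:** Write $\psi=\gamma x+c'\theta$. Nonnegativity on $\{0\}\times\Theta$ gives $c\ge0$. Moreover,

$$
|v|\,\psi(p_v)=c'v-\gamma d.
$$

If $c=0$, then $\gamma<0$ and the claim holds. Suppose that $c\ne0$. It suffices to find, for each hidden $z$, a visible $y$ with $c'z>c'y$.

Let $z$ have level $\ell$. Let $I$ index the $w_{\ell+1}$ largest coordinates of $c$, and put $\tau=\sum_{i\notin I}c_i$. Then

$$
c'z-c'y^{\ell,I}=\eta|c|+4^{-\ell}\Big(\beta_\ell^{-1}\sum_{i\in Z}c_i-\frac\tau2\Big).\tag{8}
$$

This is positive if $\tau=0$. Otherwise $\zeta=\min_{i\in I}c_i$ is positive. The variable

$$
X=\sum_{i\in Z}\min\{c_i/\zeta,1\}
$$

is a sum of independent variables with values in $[0,1]$, and

$$
\mathbb EX=\beta_\ell\,(w_{\ell+1}+\tau/\zeta)\ge b\ln d.
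$$

By the Chernoff bound, $X\ge\mathbb EX/2$ except with probability $d^{-b/8}=d^{-r-7}$. In that case $\sum_{i\in Z}c_i\ge\zeta X\ge\beta_\ell\tau/2$, so (8) is positive. A union bound over at most $d^6$ hidden vectors finishes the proof. □

**Lemma 5.4.** *If $V(u)=V_0(u)$ for every entry of a table $T$, then*

$$
\mathcal D\big\{\theta:\bar V_T(\theta)\le V(\theta)+H\epsilon/12\big\}\le|T|\,2^{-\sqrt d}.
$$

**Proof:** For each entry $u$ with $V_0(u)<0$, fix optimal weights in (6) for the visible family. Let $\bar y^u$ be the corresponding weighted average of visible vectors. Then

$$
\mathbf 1\le\bar y^u\le\frac{d\,u}{-V_0(u)}.\tag{9}
$$

Since $\frac124^{-\ell}\ge2H\eta$ for $\ell\le H-1$, each visible vector is at least $1+2H\eta$ outside at most $w_H$ coordinates. By convexity,

$$
\sum_i\max\{1+2H\eta-\bar y^u_i,\,0\}\le2H\eta\,w_H.
$$

Hence the set $K_u=\{i:\bar y^u_i\le1+H\eta\}$ has at most $2w_H\le d/16$ elements.

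Suppose that $\theta_I$ satisfies the inequality in the statement. Put $y=y^{0,I}$, $c=\mathbf 1_I/w_1$ and $\psi=x+d\,c'\theta$. Since $V(\theta_I)\le-d/|y|$, some convex combination of the points $(V_0(u),u)$, $u\in T$, equals $(x,\theta_I)$ with

$$
x\le-d/|y|+H\eta/4.
$$

Because $c'\theta_I=1/|y|$, this point has $\psi\le H\eta/4$. Because $|y|\le3d/2$ and $H\eta\le1/4$, it has $-x\ge1/2$. It therefore satisfies the linear inequality

$$
\psi\le(H\eta/2)(-x).
$$

Entries of value zero have $\psi\ge0$, and the combination gives positive weight to an entry of negative value. So some entry $u$ of negative value satisfies the same inequality. For this entry, (9) gives $c'\bar y^u\le1+H\eta/2$. As $\bar y^u\ge\mathbf 1$, at least half of $I$ lies in $K_u$.

The set $K_u$ does not depend on $I$. A uniform set $I$ of size $w_1$ has at least half of its elements in $K_u$ with probability at most

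$$
2^{w_1}16^{-w_1/2}=2^{-w_1}\le2^{-\sqrt d}.
$$

Summing over the entries proves the lemma. □

**Theorem 5.1.** *Let $m$ be sufficiently large, $d=m+1$, and let $2\le r\le m^{1/4}$ be an integer. There are a tolerance $\epsilon\ge d^{-2}$ and a distribution $\mathcal D$ on the simplex, with $\sigma=1/(2d)$, for which the following holds in the model of Section 5.1. For every randomized algorithm of budget $d^r$, even one that knows $\epsilon$ and $\mathcal D$, there is a multiparametric linear program with $\Delta\le1$ and $\kappa(\epsilon)\le d^6$ on which, with probability at least $1/2$, the returned table satisfies*

$$
\mathcal D\Big\{\theta:\bar V_T(\theta)-V(\theta)>\frac{\ln m}{336\ln r}\,\epsilon\Big\}\ge\frac12.
$$

**Proof:** Fix the random choices of the algorithm and run it on $F_0$. Lemma 5.1 gives at most $d^r$ affine functions, all independent of the hidden vectors. By Lemma 5.3, with probability at least $1-1/d$ they are all positive at all hidden points.

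In that event the run on $F$ is identical to the run on $F_0$, and $V=V_0$ on the returned table. Since $d^r2^{-\sqrt d}\le1/2$ for large $m$, Lemma 5.4 and (7) give the displayed inequality.

By Lemma 5.2, this event and the bound $\kappa(\epsilon)\le d^6$ hold together with probability $1-o(1)$, taken over the hidden vectors and the random choices of the algorithm. Averaging gives one choice of hidden vectors with the required properties. □

Theorems 4.1 and 5.1 together give the following.

**Corollary 5.1.** *Consider problems on the simplex with $\kappa(\epsilon)\le d^6$, $\Delta\le1$, $\epsilon\ge d^{-2}$ and $\sigma\ge1/(2d)$, and require the guarantee of Theorem 4.1 with $\delta=1/4$. For large $m$ and $2\le r\le m^{1/4}$, a budget of $m^{O(r)}$ achieves tolerance $O(\log m/\log r)\,\epsilon$. Every black-box algorithm of budget $m^r$ has worst-case tolerance $\Omega(\log m/\log r)\,\epsilon$. In particular, the optimal loss factor for polynomial budgets is $\Theta(\log m)$.*

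### 5.3. Uniform guarantees and explicit partitions

Theorem 4.1 differs from [3] in allowing an exceptional set and in not listing regions. Both differences are necessary.

**Proposition 5.1.** *Let $d=m+1$ be even.*

(i) *For every black-box algorithm of budget $2^{d/2-1}$, there is a problem with $\kappa(0)\le3d/2+1$ on which, with probability at least $1/2$, $\max_\Theta(\bar V_T-V)\ge1/(2d)$.*

(ii) *There is a problem with $\kappa(0)\le3d/2$ for which every feasible piecewise affine solution on convex regions, with suboptimality less than $1/d$, has at least $2^{d/2}$ regions.*

**Proof:** Let

$$
V_0(\theta)=-2\sum_{i=1}^{d/2}\min\{\theta_{2i-1},\theta_{2i}\},\qquad F_0=\{(x,\theta):\theta\in\Theta,\ V_0(\theta)\le x\le0\}.
$$

The $d$ vertices of $\Theta$ and the midpoints of the $d/2$ paired edges form an exact table.

Consider the $2^{d/2}$ points $\theta^\omega$ in which each pair of coordinates equals $3/(2d)$ and $1/(2d)$, in either order. Each has $V_0=-1/2$, while the midpoint of any two distinct ones has $V_0\le-1/2-1/d$. No region in (ii) can contain two of these points, which proves (ii).

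For (i), put $p^\omega=(-1/2-1/(2d),\theta^\omega)$. The midpoint of any two distinct such points is interior to $F_0$, relative to its affine hull. Hence a nonzero affine function that is nonnegative on $F_0$ is nonpositive at no more than one $p^\omega$.

Take $F=\operatorname{conv}(F_0\cup\{p^\omega\})$ with $\omega$ uniform. By Lemma 5.1, with probability at least $1/2$ all answers and stored values are those for $F_0$. Then $\bar V_T(\theta^\omega)\ge V_0(\theta^\omega)\ge V(\theta^\omega)+1/(2d)$. Averaging over $\omega$ finishes the proof. □

## 6. Adaptation to other classes of multiparametric problems

### 6.1. Parameters in the cost

Consider

$$
W(\theta)=\min_{x\in X}\Big\{f_0(x)+\sum_{i=1}^m\theta_if_i(x)\Big\}
$$

for $\theta$ in a convex set $\Sigma$. The set $X$ and the functions $f_i$ are arbitrary, so integer programs are included. We assume that the minima are attained and that a solver returns them.

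**Theorem 6.1.** *Suppose that some $k$ feasible solutions include an $\epsilon$-optimal one for every $\theta\in\Sigma$. Let $0<\delta\le1/2$, and let samples of any distribution on $\Sigma$ be available. With $(3k)^r\,\mathrm{poly}(r,k,m,1/\delta)$ samples, calls and operations, one can find $O(k\ln(1/\delta))$ solutions with the following property. With probability at least $1-\delta$, they include a $2h\epsilon$-optimal solution for all parameters outside a set of measure at most $\delta$.*

**Proof:** The hypothesis is (A), with feasible solutions as indices and parameters as slopes. Call $\theta$ open if no stored solution has regret at most $t$ at $\theta$. Run Algorithm 4.1 from the empty table, with $s_T(\theta)=\theta$ and $M=1$. One advance now closes a point, and the proof of Theorem 4.1 applies. □

### 6.2. On-line certificates

A controller should be able to recognize an exceptional parameter. Return to $(CP_\theta)$, and assume that the solver supplies subgradients of $V$ at interior points, as in [3, Proposition 3.2]. Suppose that $\Theta$ has some partition into $L$ simplices on which vertex interpolation of $V$ has error at most $\epsilon$.

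On each simplex, the interpolant minus $\epsilon$ lies between $V-\epsilon$ and $V$. By separation, there is an affine minorant of $V$ on all of $\Theta$ that is at least $V-\epsilon$ on that simplex. Thus (A) holds with $k=L$ for $W=-V$ on the interior of $\Theta$, the functions $\varphi_u$ being the negatives of the affine minorants.

Theorem 6.1 with $r=2$ then gives $O(L\ln(1/\delta))$ affine minorants. Let $\underline V$ be their maximum, and let $T$ come from Theorem 4.1 with $k=(m+1)L$ and $r=2$. The computable quantity $\bar V_T(\theta)-\underline V(\theta)$ bounds the suboptimality at every $\theta$. With probability at least $1-2\delta$, it is $O(\log(2m)+\log\log(4L))\,\epsilon$ outside a set of $\mathcal D$-measure at most $2\delta$.

## 7. Conclusions

If a jointly convex program has a small interpolation table that is accurate on the whole parameter polytope, then a comparably small table can be computed with effort polynomial in the number of parameters. The computed table is accurate for most parameters of a given interior distribution, at a tolerance larger by a logarithmic factor. For black-box solvers and polynomial table complexity, the order of that factor is optimal, and the exceptional set cannot be removed.

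Two questions remain open. The hard instances have exponentially long descriptions, so the lower bound does not settle the case of small, explicitly given linear or semidefinite programs. We also do not know whether a logarithmic loss suffices with polynomial effort when the parameters depend adaptively on earlier answers, as they do in closed loop.

## References

1. M. Ajtai, R. Kumar, and D. Sivakumar, "A sieve algorithm for the shortest lattice vector problem," in Proc. 33rd ACM Symposium on Theory of Computing, pp. 601–610, 2001.
2. R. Arya, S. Arya, G.D. da Fonseca, and D.M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," arXiv:1910.14459.
3. A. Bemporad and C. Filippi, "An algorithm for approximate multiparametric convex programming," Computational Optimization and Applications, vol. 35, pp. 87–108, 2006.
4. A. Bemporad, M. Morari, V. Dua, and E.N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," Automatica, vol. 38, pp. 3–20, 2002.
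5. C. Bhattacharyya, R. Kannan, and A. Kumar, "Random separating hyperplane theorem and learning polytopes," arXiv:2307.11371, 2023.
6. A. Blum, S. Har-Peled, and B. Raichel, "Sparse approximation via generating point sets," arXiv:1507.02574; preliminary version in Proc. 27th ACM–SIAM Symposium on Discrete Algorithms, 2016.
7. A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," Journal of the ACM, vol. 50, pp. 506–519, 2003.
8. K.L. Clarkson, "Algorithms for polytope covering and approximation," in Proc. 3rd Workshop on Algorithms and Data Structures, pp. 246–252, 1993.
9. I. Diakonikolas and M. Yannakakis, "Succinct approximate convex Pareto curves," in Proc. 19th ACM–SIAM Symposium on Discrete Algorithms, pp. 74–83, 2008.
10. S.J. Dilworth, R. Howard, and J.W. Roberts, "Extremal approximately convex functions and estimating the size of convex hulls," Advances in Mathematics, vol. 148, pp. 1–43, 1999.
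11. D.H. Hyers and S.M. Ulam, "Approximately convex functions," Proceedings of the American Mathematical Society, vol. 3, pp. 821–828, 1952.
12. C.N. Jones and M. Morari, "Polytopic approximation of explicit model predictive controllers," IEEE Trans. Automatic Control, vol. 55, pp. 2542–2553, 2010.
13. L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann, "An adaptive algorithm for the approximation of general linear-parametric optimization problems," arXiv:2606.17552, 2026.
14. A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. U. Rosolia, X. Zhang, and F. Borrelli, "Simple policy evaluation for data-rich iterative tasks," in Proc. American Control Conference, 2019.
16. P.M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," Mathematical Programming, vol. 73, pp. 291–341, 1996.
17. V.N. Vapnik and A.Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," Theory of Probability and Its Applications, vol. 16, pp. 264–280, 1971.
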